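# A short proof of the second-order optimality condition with first- and second-order complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haeser proved that every local minimizer of a twice continuously differentiable nonlinear program with the sufficient interior property satisfies the sequential optimality condition CAKKT2. We give a short, self-contained proof of this theorem. All constraints receive the same cubic penalty, shifted for those that must hold strictly, and the penalized function is minimized over a small ball. One inequality then shows that the minimizer is interior and that both complementarity residuals are small. No barrier function, convergence theory of penalty methods or nonsmooth second-order calculus is needed. A minor change in the proof replaces the sufficient interior property by a weaker condition, which is necessary as well as sufficient: the local minimizer must be a limit of points, feasible or not, at which the designated inequalities hold strictly.

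**Keywords:** second-order optimality conditions, sequential optimality conditions, complementarity, penalty functions.

## 1 Introduction

A local minimizer of a smooth constrained problem may have no Lagrange multipliers, but it is always a limit of points where the Karush-Kuhn-Tucker (KKT) conditions hold approximately [1]. The approximate multipliers can be required to satisfy complementarity in product form [4], and second-order information can be included [2]. Haeser [7, Theorem 2.1] combined these requirements in the condition CAKKT2. He added a complementarity condition for the *tangent multipliers*, which weight rank-one corrections to the Hessian of the Lagrangian. Under a sufficient interior property, his sequence also satisfies a designated set of inequalities strictly.

The proof in [7] uses a quadratic penalty together with a logarithmic barrier, and it has three main ingredients:

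1. the existence and convergence of minimizers of the mixed penalty-barrier subproblems, quoted from [1, 5];
2. a limit argument along a diagonal sequence of interior points, which shows that the penalty terms vanish and so gives complementarity;
3. a second-order necessary condition for a penalty function that is not twice differentiable, quoted from [3, Lemma 3.2].

We know of no other proof of the full statement. The closest simplification is due to Li, Yamakawa, Fukuda and Yamashita [10, Theorem 3.4], who avoid the third ingredient by using a quartic penalty. They prove a related condition, without tangent multipliers or strict inequalities, and they keep the convergence argument. The conic versions of CAKKT2 in [6, 9] also start from a convergent sequence of penalized minimizers, as does the elementary first-order proof in [8].

Our proof uses none of the three ingredients. To see the idea, consider the minimization of $x$ subject to $x\ge 0$. In place of a barrier, take
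$$F(x):=x+\varepsilon\max\{0,1-x/\tau\}^3,\qquad 0<\tau<\varepsilon .$$
The added term rises from $0$ to $\varepsilon$ as $x$ decreases from $\tau$ to $0$. This is enough to keep the minimizer $\bar x=\tau(1-\sqrt{\tau/(3\varepsilon)})$ positive. On $[0,\tau]$, the first two derivatives of the added term are at most $3\varepsilon/\tau$ and $6\varepsilon/\tau^2$ in absolute value. Their magnitudes at $\bar x$ are the Lagrange and tangent multipliers, so the products of the multipliers with $\bar x$ and $\bar x^2$ are at most $3\varepsilon$ and $6\varepsilon$, *however small $\tau$ is*. The same happens in general. On a ball where the objective varies by less than $\varepsilon$, a minimizer cannot afford a penalty of $\varepsilon$. We are then free to choose $\tau$ so that the minimizer stays off the boundary of the ball.

Several of the devices we use are known. Excluding the boundary of a small ball by compactness is the method of McShane [11]. Shifted penalties go back to Powell [12]. The quartic regularization is taken from [7], and raising the exponent to make the penalty twice differentiable is the device of [10]. What we add is the choice of scales above, through which a single estimate gives strict feasibility and both complementarity conditions.

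Section 2 states and proves the theorem. Section 3 determines the weakest interior assumption under which it holds, and Section 4 contains closing comments.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\lambda_{min}(P)$ for the least eigenvalue of a symmetric matrix $P$, and $P\succeq Q$ when $P-Q$ is positive semidefinite. Inequalities and maxima of vectors are componentwise. We put $t_+:=\max\{0,t\}$. The function $t\mapsto t_+^3$ is twice continuously differentiable, with derivatives $3t_+^2$ and $6t_+$.

## 2 Optimality condition

We study the problem
$$\begin{array}{ll}\text{Minimize} & f(x),\\ \text{subject to} & h_i(x)=0,\ i\in\mathcal E,\\ & g_i(x)\le 0,\ i\in\mathcal I,\\ & c_i(x)\ge 0,\ i\in\mathcal S,\end{array}\tag{1}$$
where the index sets are finite, possibly empty, and all functions from $\mathbb R^n$ to $\mathbb R$ are twice continuously differentiable. Its feasible set is $\Omega$, and its Lagrangian is
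$$L(x,\lambda,\mu,s):=f(x)+\langle h(x),\lambda\rangle+\langle g(x),\mu\rangle-\langle c(x),s\rangle .$$
Derivatives of $L$ are taken in $x$. The following hypothesis is imposed in [7] at every local solution. We need it only at the solution $x^*$ under consideration, and it holds trivially when $\mathcal S=\emptyset$.

**Assumption 2.1.** *(Sufficient interior property) Every neighborhood of $x^*$ contains a point $z\in\Omega$ with $c(z)>0$.*

**Theorem 2.1** ([7, Theorem 2.1])**.** *Let $x^*$ be a local solution of (1) at which Assumption 2.1 holds. There are points $x^k\to x^*$, Lagrange multipliers $(\lambda^k,\mu^k,s^k)\in\mathbb R^{|\mathcal E|}\times\mathbb R_+^{|\mathcal I|}\times\mathbb R_+^{|\mathcal S|}$ and tangent multipliers $(\theta^k,\eta^k,\nu^k)\in\mathbb R_+^{|\mathcal E|}\times\mathbb R_+^{|\mathcal I|}\times\mathbb R_+^{|\mathcal S|}$ with the following properties:*

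i) $\nabla L(x^k,\lambda^k,\mu^k,s^k)\to0$ *and* $\|h(x^k)\|+\|\max\{0,g(x^k)\}\|\to0$;

ii) $\liminf_{k\to\infty}\lambda_{min}(Q_k)\ge0$, *where*
$$\begin{aligned}Q_k:={}&\nabla^2L(x^k,\lambda^k,\mu^k,s^k)+\sum_{i\in\mathcal E}\theta_i^k\nabla h_i(x^k)\nabla h_i(x^k)^{\mathsf T}\\&+\sum_{i\in\mathcal I}\eta_i^k\nabla g_i(x^k)\nabla g_i(x^k)^{\mathsf T}+\sum_{i\in\mathcal S}\nu_i^k\nabla c_i(x^k)\nabla c_i(x^k)^{\mathsf T};\end{aligned}$$

iii) *all the products $\lambda_i^kh_i(x^k)$, $\mu_i^kg_i(x^k)$ and $s_i^kc_i(x^k)$ tend to zero;*

iv) *all the products $\theta_i^kh_i(x^k)^2$, $\eta_i^kg_i(x^k)^2$ and $\nu_i^kc_i(x^k)^2$ tend to zero;*

v) $c(x^k)>0$ *for every $k$.*

**Proof:** List the functions $h_i,-h_i,g_i,-c_i$ as $a_1,\dots,a_m$, so that $\Omega=\{x: a_j(x)\le0\text{ for all }j\}$. Put $\sigma_j:=1$ for the entries $-c_i$ and $\sigma_j:=0$ for the others. Let $q(x):=\|x-x^*\|^4$ and $\varphi:=f+q$. Given $\varepsilon>0$, take a closed ball $B$ with center $x^*$ and radius $\delta\in(0,\varepsilon]$ so small that $x^*$ minimizes $f$ on $\Omega\cap B$ and $\max_B\varphi-\min_B\varphi<\varepsilon$.

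*Step 1 (Choose $\tau$).* By Assumption 2.1, there is $z\in\Omega\cap B$ with $c(z)>0$ and $\varphi(z)<f(x^*)+\delta^4$. Feasible points of the sphere $\partial B$ satisfy $\varphi\ge f(x^*)+\delta^4$, so the compact set
$$T:=\{x\in\partial B:\varphi(x)\le\varphi(z)\}$$
contains no feasible point. Hence, for some small $\tau>0$, we have $\max_ja_j(x)\ge\tau$ for all $x\in T$ and $c_i(z)\ge\tau$ for all $i\in\mathcal S$.

*Step 2 (Minimize).* Let $\bar x$ minimize over $B$ the twice continuously differentiable function
$$F(x):=\varphi(x)+\varepsilon\sum_{j}t_j(x)_+^3,\qquad t_j(x):=\frac{a_j(x)}{\tau}+\sigma_j .$$
Since $t_j(z)\le0$ for all $j$, we have $F(\bar x)\le F(z)=\varphi(z)$. Thus
$$0\le\varepsilon\sum_j t_j(\bar x)_+^3\le\varphi(z)-\varphi(\bar x)<\varepsilon .\tag{2}$$
In particular $t_j(\bar x)<1$ for all $j$, which gives $c(\bar x)>0$ and $a_j(\bar x)<\tau$ for all $j$. So $\bar x\notin T$. Since (2) also gives $\varphi(\bar x)\le\varphi(z)$, the point $\bar x$ lies in the interior of $B$.

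*Step 3 (Differentiate).* Define
$$y_j:=\frac{3\varepsilon}{\tau}\,t_j(\bar x)_+^2\ge0,\qquad w_j:=\frac{6\varepsilon}{\tau^2}\,t_j(\bar x)_+\ge0 .$$
With all derivatives evaluated at $\bar x$, the conditions $\nabla F=0$ and $\nabla^2F\succeq0$ read
$$\nabla f+\sum_jy_j\nabla a_j=-\nabla q,\qquad \nabla^2f+\sum_jy_j\nabla^2a_j+\sum_jw_j\nabla a_j\nabla a_j^{\mathsf T}\succeq-\nabla^2q.\tag{3}$$
Both $y_j$ and $w_j$ vanish unless $0<t_j(\bar x)<1$, in which case $|a_j(\bar x)|=\tau|t_j(\bar x)-\sigma_j|<\tau$. Therefore
$$y_j|a_j(\bar x)|\le3\varepsilon,\qquad w_ja_j(\bar x)^2\le6\varepsilon\qquad\text{for all }j.\tag{4}$$

*Step 4 (Conclude).* Take $\varepsilon:=1/k$ and $x^k:=\bar x$. Let $(\mu_i^k,\eta_i^k)$ and $(s_i^k,\nu_i^k)$ be the pairs $(y_j,w_j)$ of the entries $g_i$ and $-c_i$. For the entries $a_j=h_i$ and $a_{j'}=-h_i$, let $\lambda_i^k:=y_j-y_{j'}$ and $\theta_i^k:=w_j+w_{j'}$. The left-hand sides in (3) are then $\nabla L(x^k,\lambda^k,\mu^k,s^k)$ and $Q_k$. Since $\|x^k-x^*\|\le1/k$, continuity shows that $\nabla q(x^k)$, $\nabla^2q(x^k)$ and the feasibility residual tend to zero. This proves *i)* and *ii)*. Items *iii)* and *iv)* follow from (4), and *v)* was obtained in Step 2. □

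**Remark 1.** The number $\tau$ may be extremely small when the constraints are degenerate, and the multipliers may then be very large. But $\tau$ cancels in (4), so it never has to be estimated. Likewise, $x^k\to x^*$ simply because the balls shrink, so no limit points of penalized minimizers have to be identified.

## 3 Strength of the interior assumption

Item *v)* and $x^k\to x^*$ force $x^*$ to lie in the closure of $\{x:c(x)>0\}$. Assumption 2.1 asks for more, since its points $z$ must also be feasible. This extra requirement can be dropped by choosing $\tau$ before $z$.

**Theorem 3.1.** *Let $x^*$ be a local solution of (1). Sequences as in Theorem 2.1 exist if, and only if, $x^*$ belongs to the closure of $\{x\in\mathbb R^n:c(x)>0\}$.*

**Proof:** Necessity was just noted. For sufficiency, define $a_j$, $\varphi$, $B$ and $\delta$ as in the previous proof, and let $\gamma:=f(x^*)+\delta^4/2$. The compact set $T:=\{x\in\partial B:\varphi(x)\le\gamma\}$ contains no feasible point, so there is $\tau>0$ with $\max_ja_j\ge2\tau$ on $T$. We have $\varphi(x^*)<\gamma$ and $a_j(x^*)<\tau$ for all $j$. By continuity and the hypothesis, there is $z\in B$ with
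$$c(z)>0,\qquad\varphi(z)\le\gamma,\qquad a_j(z)\le\tau\ \text{ for all }j .$$
Put $(\tau_j,\sigma_j):=(c_i(z),1)$ for each entry $a_j=-c_i$ and $(\tau_j,\sigma_j):=(\tau,-1)$ for the others. Define $F$ and $\bar x$ as in Step 2, now with $t_j:=a_j/\tau_j+\sigma_j$.

Again $t_j(z)\le0$ for all $j$, so (2) holds. It gives $\varphi(\bar x)\le\gamma$, $c(\bar x)>0$ and $a_j(\bar x)<2\tau$ for all $j$. Hence $\bar x$ is interior to $B$, and (3) holds with $\tau_j$ in place of $\tau$ in the definitions of $y_j$ and $w_j$. If $0<t_j(\bar x)<1$, then $|a_j(\bar x)|=\tau_j|t_j(\bar x)-\sigma_j|<2\tau_j$. So (4) holds with the bounds $6\varepsilon$ and $24\varepsilon$, and Step 4 applies unchanged. □

The new hypothesis is strictly weaker than Assumption 2.1.

**Example 3.1.** Minimize $f(x):=-x$ on $\mathbb R$ subject to $h(x):=x^2=0$ and $c(x):=x\ge0$. The only feasible point is $x^*=0$, and $c(x^*)=0$, so Assumption 2.1 fails. Theorem 3.1 still applies. Explicitly, *i)–v)* hold with $x^k:=1/k$, $\lambda^k:=k/2$ and $s^k=\theta^k=\nu^k:=0$.

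The comment after [7, Definition 2.1] says that the sequential conditions imply Assumption 2.1. The example shows that it should be read with the closure condition of Theorem 3.1 in place of that assumption.

## 4 Conclusions

Under the sufficient interior property, the necessity of CAKKT2 follows from compactness, the chain rule and the optimality conditions for an unconstrained minimum. The same argument shows that, at a local solution, the condition holds exactly when the solution is a limit of points with $c>0$. The function $F$ is built from $x^*$, so it is a tool for the proof and does not define a numerical method. The results of [7] on algorithms and constraint qualifications are separate statements, which we have not revisited.

## References

[1] R. Andreani, G. Haeser, and J. M. Martínez. On sequential optimality conditions for smooth constrained optimization. *Optimization*, 60(5):627–641, 2011.

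[2] R. Andreani, G. Haeser, A. Ramos, and P. J. S. Silva. A second-order sequential optimality condition associated to the convergence of optimization algorithms. *IMA Journal of Numerical Analysis*, 37(4):1902–1929, 2017.

[3] R. Andreani, J. M. Martínez, and M. L. Schuverdt. On second-order optimality conditions for nonlinear programming. *Optimization*, 56:529–542, 2007.

[4] R. Andreani, J. M. Martínez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM Journal on Optimization*, 20(6):3533–3554, 2010.

[5] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley, 1968.

[6] E. H. Fukuda and K. Okabe. A second-order sequential optimality condition for nonlinear second-order cone programming problems. *arXiv:2310.01971*, 2023.

[7] G. Haeser. A second-order optimality condition with first- and second-order complementarity associated with global convergence of algorithms. *Computational Optimization and Applications*, 70:615–639, 2018. Numbering follows the preprint of November 25, 2017.

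[8] G. Haeser and D. O. dos Santos. A simple proof of existence of Lagrange multipliers. *arXiv:2402.05335*, 2024.

[9] H. Li, Y. Yamakawa, and E. H. Fukuda. Second-order sequential optimality conditions for nonlinear semidefinite optimization problems. *arXiv:2507.21495*, 2025.

[10] H. Li, Y. Yamakawa, E. H. Fukuda, and N. Yamashita. A strong second-order sequential optimality condition for nonlinear programming problems. *arXiv:2503.01430*, 2025.

[11] E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80(8):922–925, 1973.

[12] M. J. D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, editor, *Optimization*, pages 283–298. Academic Press, 1969.
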